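# Predicted Decrease Approximation along the Edge Directions of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Working set methods are often analyzed by showing that some sparse feasible step achieves a fixed fraction of the decrease predicted by a conditional gradient step. We ask whether such a fraction, depending only on the dimension $d$, exists on every polytope on which the method cannot stall at a nonoptimal point. For working sets of size two the answer is positive, and the best fraction is exactly $1/(d(d-1))$ for $d\ge3$. For every size $s$ with $3\le s<d$ the answer is negative. The failure disappears when only reversible steps are compared: at every point of every polytope, some edge direction achieves a fraction $\Omega(1/(d\sqrt{\log d}))$ of the best reversible decrease, which is optimal up to the logarithm. Consequently, every family of working sets that cannot stall supports a barrier method with an $O(1/k)$ rate.

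**Keywords:** working set methods, predicted decrease, edge directions, polybasic polytopes, shadow vertex paths

## 1 Introduction

### 1.1 Context

A working set method changes a few coordinates at a time while remaining feasible. If the constraints couple the variables, it may stall at a point which is not optimal. On a polytope, stalling is excluded for all linear objectives exactly when each edge is supported in some working set.

A convergence rate requires more. Beck, Pauwels and Sabach [2] call a feasible point a $\frac1\gamma$-*predicted decrease approximation* (PDA) vector if it achieves a fraction $\frac1\gamma$ of the conditional gradient gap, and they derive primal and dual $O(1/k)$ rates from this property alone. They construct sparse PDA vectors for separable problems and for a box intersected with $m$ linear equalities, and they ask about more general nonseparable settings.

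In both of their examples, the working sets that prevent stalling also give a factor that is independent of the problem data. We investigate whether this is a coincidence. *If a working set method cannot stall on a polytope, is it a PDA method with a factor depending only on the dimension?*

### 1.2 Contributions

Let $\gamma(d,s)$ be the least $\gamma$ with the following property: on every polytope in $\mathbb R^d$ whose edges are $s$-sparse, every point has, for every objective, a $\frac1\gamma$-PDA vector differing from it in at most $s$ coordinates. We determine this quantity for all $1\le s<d$:

$$\gamma(d,s)=\begin{cases}d,&s=1,\\ d(d-1),&s=2,\\ \infty,&s\ge3.\end{cases}\tag{1.1}$$

The first line is the known separable case. The second is Theorem 2.6. It also holds in expectation for a uniformly random pair, and with a separable nonsmooth term. Thus two-coordinate descent has rates free of any condition number of the constraints on every polytope on which it cannot stall. The third line is Theorem 2.9, which also excludes any uniform rate for methods that decrease the objective at each step.

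We then show what survives for arbitrary working sets. Call a step $z$ from $y$ *reversible* if both $y+z$ and $y-z$ are feasible. Theorem 3.1 states that some reversible step parallel to an edge achieves a fraction $1/(112\,d\sqrt{\ln(d+2)})$ of the best reversible decrease. The numbers of facets, edges and working sets play no role. Theorem 3.6 converts this estimate into an $O(1/k)$ rate for a working set method with a barrier term.

### 1.3 Relations with previous works

**Working sets for a box with linear equalities.** Guaranteed fractions of this kind go back to the rate certifying pairs of Hush and Scovel [10] and to List and Simon [14]. Rates for greedy and random working sets on this model appear in [1, 2, 16, 21]. The way we pass from a sparse decomposition to a rate in Theorem 2.7 follows [16].

**Circuits and edge directions.** The standard general tool is the conformal decomposition into circuits [20], which gives factors of order $1/d$; see [5]. Circuits include the edge directions for all right-hand sides of the constraints, and they can be dense when all actual edges are sparse. Actual edge directions are used in [3, 18], with bounds that depend on their number. We are not aware of an earlier estimate like Theorem 3.1 that depends on the dimension alone. A corner obstruction for conditional gradient steps in random subspaces is described in [19]. In our counterexample, by contrast, the subspaces contain every edge direction.

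**Polybasic polytopes.** Polytopes with 2-sparse edges were introduced under this name by Fujishige, Makino, Takabatake and Kashiwabara [8], whose description of their support functions we use. For the subclass of base polytopes, decompositions into feasible exchanges are classical [7]. To our knowledge, the decomposition for the whole class and its sharp constant are new.

**Random parametric paths.** The proof of Theorem 3.1 uses the parametric simplex path of Gass and Saaty [9] with a random objective, in the spirit of [4, 12]. Those works count the edges of the path, whereas we bound a weighted length. The set of reversible steps is a translated Macbeath region [15], and comparing such regions with caps is a classical idea [6].

### 1.4 Organization of the paper

Section 2 characterizes the working sets that cannot stall, proves (1.1), and derives rates for pairs. Section 3 proves the estimate for reversible steps and analyzes the barrier method. Section 4 lists the questions that remain.

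### 1.5 Notation

The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th canonical basis vector, and $\mathbf 1$ is the vector of ones. A vector is $s$-*sparse* if its support has at most $s$ elements. For a polytope $C$, we write $\iota_C$ for its indicator function and $h_C(c)=\max_{x\in C}\langle c,x\rangle$ for its support function. An *edge vector* is the difference of the endpoints of an edge, and the support of an edge is that of its edge vector. The set $E(C)$ consists of $0$ and all real multiples of edge vectors. A function $\Gamma$ is *separable* if $\Gamma(x)=\sum_i\Gamma_i(x_i)$.

## 2 Admissible working sets

We study the problem

$$\min_{y\in\mathbb R^d}\{H(y)\equiv F(y)+G(y)\},\qquad G(y)=\iota_C(y)+\sum_{i=1}^d g_i(y_i),\tag{2.1}$$

whose optimal value is denoted by $H^*$.

**Assumption 1.**

- $F:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.
- $C$ is a polytope of diameter $D>0$, and each $g_i:\mathbb R\to\mathbb R$ is convex.

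For $y\in C$ and $B\subseteq\{1,\dots,d\}$, put

$$S_B(y)=\max\{\langle\nabla F(y),y-u\rangle+G(y)-G(u):\ u\in C,\ \operatorname{supp}(u-y)\subseteq B\}.$$

When $B$ contains all indices we write $S(y)$. By convexity, $H(y)-H^*\le S(y)$. A point $u$ is a $\frac1\gamma$-PDA vector at $y$ if the expression being maximized is at least $S(y)/\gamma$.

**Definition 2.1 (admissible family).** A nonempty family $\mathcal B$ of working sets is *admissible* for $C$ if, for every linear objective and every nonoptimal $y\in C$, there is a strictly better $u\in C$ such that $u-y$ is supported in a member of $\mathcal B$.

The following elementary criterion is included for completeness.

**Lemma 2.2.** *The family $\mathcal B$ is admissible if and only if every edge of $C$ is supported in a member of $\mathcal B$.*

*Proof.* Assume the condition on edges. Write a nonoptimal $y$ as a convex combination of vertices $v$ with positive weights $\alpha_v$. One of these vertices is not optimal, so it has a better neighbor $v'$. Take $u=y+\alpha_v(v'-v)$.

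Conversely, suppose that the edge vector $w=v'-v$ is supported in no member of $\mathcal B$. Choose $c$ whose set of minimizers on $C$ is $[v,v']$. The unit feasible directions at $v$ that are supported in members of $\mathcal B$ form a compact set on which $\langle c,\cdot\rangle$ is positive. For small $\epsilon>0$, the objective $c-\epsilon w$ is also positive on this set. No working set improves $v$ for this objective, although $v'$ is better. □

**Example 2.3.** Singletons are admissible only for boxes. Indeed, each vertex cone is then a product of intervals, and a polytope is the intersection of its vertex cones. For a box $S=\sum_iS_{\{i\}}$, and the terms can all be equal, so $\gamma(d,1)=d$.

Pairs are admissible exactly for polybasic polytopes. These include the feasible set of the dual support vector machine, base polytopes, bisubmodular polytopes, and polytopes of boundaries of generalized flows [8]. For any family, admissibility is preserved by Minkowski sums, since each edge of a sum is parallel to an edge of a summand.

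### 2.1 Pairs of coordinates

Let $d\ge2$. For vectors $a,b$ in a common closed orthant, let $a\sqcup b$ and $a\sqcap b$ select, in each coordinate, the entry of larger and of smaller absolute value, respectively.

**Lemma 2.4.** *Let $Q$ be a polybasic polytope.*

*(a) Every nonempty intersection of $Q$ with a box is polybasic.*

*(b) If $0\in Q$ and $a^1,\dots,a^k$ lie in a common closed orthant, then both $h_Q(a^1\sqcup\dots\sqcup a^k)$ and $h_Q(a^1\sqcap\dots\sqcap a^k)$ are at most $\sum_l h_Q(a^l)$.*

*Proof.* (a) It suffices to impose one bound on a coordinate $x_i$. An edge of the result is either part of an old edge or a transversal section of a two-dimensional face by the bounding hyperplane. In the second case, let $w,w'$ be independent edge vectors of the face. The section has direction $w'_iw-w_iw'$. If $w_iw'_i=0$, this is a multiple of $w$ or $w'$. Otherwise its support lies in $(\operatorname{supp}w\cup\operatorname{supp}w')\setminus\{i\}$, which has at most two elements.

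(b) By [8], the support function of a polybasic polytope is submodular on $\mathbb R^d_+$. Reflecting coordinates preserves the class, so

$$h_Q(a\sqcup b)+h_Q(a\sqcap b)\le h_Q(a)+h_Q(b)$$

on every orthant. Since $h_Q\ge0$, either term on the left can be dropped. The claim follows by induction on $k$. □

The next lemma replaces the conformal decomposition into circuits. It decomposes half of a feasible displacement, and Theorem 2.6 will show that no larger share is possible in general.

**Lemma 2.5.** *Let $C$ be polybasic and $y,p\in C$. There are vectors $z^{ij}$, $i<j$, supported in $\{i,j\}$, such that $y+z^{ij}\in C$ and $\sum_{i<j}z^{ij}=\frac12(p-y)$. Moreover, every separable convex $\Gamma:\mathbb R^d\to\mathbb R$ with $\Gamma(y)=0$ satisfies*

$$\sum_{i<j}\Gamma(y+z^{ij})\le\Gamma\left(\frac{y+p}2\right).\tag{2.2}$$

*Proof.* After a translation and reflections we may assume that $y=0$ and $p\ge0$. By Lemma 2.4(a), the polytope $Q=\{x\in C:0\le x\le p\}$ is polybasic. Let $Q_{ij}$ be the set of its points supported in $\{i,j\}$. We claim that

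$$h_Q(c)\le2\sum_{i<j}h_{Q_{ij}}(c)\quad\text{for all }c.\tag{2.3}$$

Let $I=\{i:c_i>0\}$. If $I$ is empty, both sides vanish. Otherwise, for $i\in I$ define $c^i$ by $c^i_i=c_i$ and $c^i_j=\min\{c_j,0\}$ for $j\ne i$. These vectors lie in a common orthant, and combining them by $\sqcup$ gives $c$. Hence

$$h_Q(c)\le\sum_{i\in I}h_Q(c^i).$$

Fix $i\in I$ and $\Lambda>0$. For $j\neq i$, put $c^{ij}=c^i-\Lambda\sum_{l\ne i,j}e_l$. These vectors also lie in a common orthant, and combining them by $\sqcap$ gives $c^i$. Since $Q\subseteq\mathbb R^d_+$, we have $h_Q(c^{ij})\to h_{Q_{ij}}(c^i)$ as $\Lambda\to\infty$. Lemma 2.4(b) and $c^i\le c$ therefore give

$$h_Q(c^i)\le\sum_{j\ne i}h_{Q_{ij}}(c^i)\le\sum_{j\ne i}h_{Q_{ij}}(c).$$

Summing over $i\in I$ counts each pair at most twice, which proves (2.3).

It follows that $Q\subseteq2\sum_{i<j}Q_{ij}$, so $p/2=\sum_{i<j}z^{ij}$ with $z^{ij}\in Q_{ij}$. All these vectors are nonnegative. A convex function of one variable that vanishes at $0$ is superadditive on $\mathbb R_+$. Applying this to each $\Gamma_l-\Gamma_l(0)$ gives (2.2). □

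**Theorem 2.6.** *If the family of all pairs is admissible for $C$, then for every $y\in C$,*

$$\binom d2^{-1}\sum_{i<j}S_{\{i,j\}}(y)\ge\frac{S(y)}{d(d-1)}.\tag{2.4}$$

*For $d\ge3$ the constant cannot be improved, even if the average is replaced by the maximum, $F$ is linear and all $g_i$ vanish.*

*Proof.* Let $p$ attain $S(y)$, and set

$$\Gamma(x)=\langle\nabla F(y),x-y\rangle+\sum_i\big(g_i(x_i)-g_i(y_i)\big).\tag{2.5}$$

By (2.2) and convexity, $-\sum_{i<j}S_{\{i,j\}}(y)\le\frac12\Gamma(p)=-\frac12S(y)$. This is (2.4).

For sharpness, take $K\ge2$ and $U=2K/(K+1)$. Let $T\subset\mathbb R^3$ be defined by $0\le x\le U\mathbf 1$ and, for $\{i,j,k\}=\{1,2,3\}$, by

$$(\mathrm A_i)\quad x_i\le K(x_j+x_k),\qquad\qquad(\mathrm B_i)\quad x_j+x_k\le1+Kx_i.$$

We check that some coordinate is constant on each edge of $T$. This is clear if a bound is active on the edge. Otherwise two of the six inequalities are active, and up to symmetry there are four cases.

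- If $\mathrm A_1$ and $\mathrm A_2$ are active, then $x_1\ge Kx_2\ge K^2x_1$, so $x=0$.
- If $\mathrm A_1$ and $\mathrm B_1$ are active, then $x_2+x_3=1+K^2(x_2+x_3)$, which is impossible.
- If $\mathrm A_1$ and $\mathrm B_3$ are active, then $x_2=1/(K+1)$.
- If $\mathrm B_2$ and $\mathrm B_3$ are active, then $x_2=x_3=r$ and $x_1=1+(K-1)r$. Now $\mathrm A_1$ gives $r\ge1/(K+1)$ and $x_1\le U$ gives the reverse inequality, so there is only one such point.

Thus $T$ is polybasic. Place one copy of $T$ in each three-dimensional coordinate subspace of $\mathbb R^d$, and let $C$ be the Minkowski sum of the copies. It is polybasic by Example 2.3. Take $F(x)=-\langle\mathbf 1,x\rangle$ and $y=0$. Since $U\mathbf 1\in T$,

$$S(0)=3U\binom d3=\frac K{K+1}\,d(d-1)(d-2).$$

If a point of $C$ is supported in $\{i,j\}$, then so are all its summands, by nonnegativity. The summand of a triple not containing both $i$ and $j$ vanishes by (A). Each of the other $d-2$ summands has coordinate sum at most $1$ by (B). Hence $S_{\{i,j\}}(0)\le d-2$. Letting $K\to\infty$ completes the proof. □

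### 2.2 Rates of convergence for pairs

By Theorem 2.6, selecting the pair with the largest $S_{\{i,j\}}$ gives a PDA method in the sense of [2]. Lemma 2.5 also permits a selection that does not examine the gradient.

> **Random pair method**
>
> **Initialization.** $y^0\in C$.
>
> **General step** ($k=0,1,\dots$). Draw a pair $\{i,j\}$ uniformly and independently of the past, and set
> $$y^{k+1}\in\operatorname{argmin}\Big\{\langle\nabla F(y^k),x\rangle+\tfrac L2\|x-y^k\|^2+G(x):\ \operatorname{supp}(x-y^k)\subseteq\{i,j\}\Big\}.$$

**Theorem 2.7.** *Suppose that pairs are admissible for $C$ and that $L>0$. Put $\gamma=d(d-1)$ and $\Delta_k=\mathbb E H(y^k)-H^*$. Then*

$$\Delta_k\le\frac{2\gamma}{k+2\gamma}\max\left\{\Delta_0,\frac{LD^2}2\right\}.$$

*If in addition $H(y)-H^*\ge\frac\alpha2\operatorname{dist}(y,\operatorname{argmin}H)^2$ on $C$ for some $\alpha>0$, then*

$$\Delta_k\le\left(1-\frac{\min\{1,\alpha/L\}}{2\gamma}\right)^k\Delta_0.$$

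*Proof.* Condition on $y=y^k$. Let $y^*$ be the nearest minimizer and let $t\in[0,1]$. Apply (2.2) with $p=y+t(y^*-y)$ to the function (2.5) plus $\frac L2\|x-y\|^2$. The descent lemma and convexity give

$$\mathbb E[H(y^{k+1})\mid y^k]\le H(y)-\frac t\gamma\big(H(y)-H^*\big)+\frac{Lt^2}{4\gamma}\|y-y^*\|^2.$$

The choice $t=\min\{1,\alpha/L\}$ proves the second assertion. For the first, let $A=\max\{\Delta_0,LD^2/2\}$ and $t_k=2\gamma/(k+2\gamma)$. The bound $\Delta_k\le At_k$ holds for $k=0$, and it propagates because

$$\Delta_{k+1}\le At_k\left(1-\frac{t_k}\gamma\right)+\frac{At_k^2}{2\gamma}=At_k\left(1-\frac1{k+2\gamma}\right)\le At_{k+1}.\qquad\square$$

### 2.3 Three or more coordinates

The concave function

$$\omega(x)=(x_1x_2x_3)^{1/12}-\tfrac16(x_1+x_2+x_3),\qquad x\in[0,1]^3,$$

cannot be increased from the origin by changing two variables. We discretize it in a way that removes stalling but keeps the progress near the origin small. For an integer $N\ge1$, define

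$$\mathcal A=\{a\in\{-2N,\dots,0\}^3:\ a_1+a_2+a_3\text{ is even}\},$$

and put $x(a)=(2^{a_1},2^{a_2},2^{a_3})$ and $\varphi(a)=2^{(a_1+a_2+a_3)/12}$.

**Lemma 2.8.** *For every $c\in\mathbb R^3$, any two maximizers of $\varphi(a)-\langle c,x(a)\rangle$ over $\mathcal A$ agree in some coordinate.*

*Proof.* Suppose that $a$ and $b=a+(m_1,m_2,m_3)$ are maximizers and that no $m_i$ is zero. By parity, $m=\max_i|m_i|\ge2$. Exchanging $a$ and $b$ if necessary, we have $m_j=m$ for some $j$. Put

$$\sigma_i=c_i2^{a_i},\qquad\theta=(2^{1/6}-1)\varphi(a)>0.$$

All comparison points below have even coordinate sum and lie coordinatewise between $a$ and $b$, so they belong to $\mathcal A$. Comparing $a$ with $a+2e_j$ gives $\sigma_j\ge\theta/3>0$.

Suppose that $m_i<0$ for some $i$. Comparing $a$ with $a+e_j-e_i$ gives $\sigma_i\le2\sigma_j$. Comparing $b$ with $b-e_j+e_i$ gives $2^{m-1}\sigma_j\le2^{m_i}\sigma_i$. Together these imply $2\sigma_j\le\sigma_j$, a contradiction.

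Hence $1\le m_i\le m$ for all $i$. Fix $i\ne j$. Comparing $a$ with $a+e_i+e_j$ gives $\sigma_i+\sigma_j\ge\theta$, and therefore

$$2^{m_i-1}\sigma_i+2^{m-1}\sigma_j\ge2^{m_i-1}\theta+(2^{m-1}-2^{m_i-1})\frac\theta3\ge\frac{2+2^{m-1}}3\,\theta.$$

Comparing $b$ with $b-e_i-e_j$ bounds the left side by $(1-2^{-1/6})\varphi(b)\le2^{m/4-1/6}\theta$. We obtain

$$\frac{2+2^{m-1}}3\le2^{m/4-1/6}.$$

This fails for $m=2$, since $(4/3)^3>2$. Increasing $m$ by one multiplies the left side by at least $3/2$ and the right side by $2^{1/4}$, so it fails for all $m\ge2$. □

**Theorem 2.9.** *Let $3\le s<d$ and $N\ge1$. There exist a polytope $C\subseteq[-1,1]^d$ with $s$-sparse edges, a linear function $F$, and a point $y^0\in C$ with $F(y^0)-\min_CF\ge\frac12$, such that the following holds. If $y^1,\dots,y^k\in C$ and every step $y^l-y^{l-1}$ is $s$-sparse and strictly decreases $F$, then*

$$F(y^0)-F(y^k)\le2\cdot4^{-N/12^k}.$$

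*In particular, $\gamma(d,s)=\infty$.*

*Proof.* We begin with $d=4$ and $s=3$, and write points as $(x,\tau)\in\mathbb R^3\times\mathbb R$. Let $C$ be the convex hull of the upper points $(x(a),\omega(x(a)))$ and the lower points $(x(a),-1)$, for $a\in\mathcal A$. Note that $-\frac12\le\omega\le1$.

Consider an edge, and a linear function maximized exactly on it. If the coefficient of $\tau$ is positive, both endpoints are upper points, and they share a coordinate by Lemma 2.8. If it is negative, $\tau=-1$ on the edge. If it is zero, the edge is vertical. Thus all edges are 3-sparse.

Let $F(x,\tau)=-\tau$, $\epsilon=4^{-N}$ and $y^0=(\epsilon\mathbf 1,0)$. This point is feasible because $\omega(\epsilon\mathbf 1)>0$, and $\min_CF\le-\omega(\mathbf 1)=-\frac12$. By concavity, $\tau\le\omega(x)$ on $C$. Consequently, every point of $C$ with $\tau\ge0$ satisfies

$$\tau\le\big(\min_ix_i\big)^{1/12},\qquad\max_ix_i\le6\big(\min_ix_i\big)^{1/12}.\tag{2.6}$$

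Write $y^l=(x^l,\tau_l)$ and $r_l=\max_ix^l_i$. Each step increases $\tau$, so it leaves some $x_i$ unchanged. Hence $\min_ix_i^{l+1}\le r_l$, and (2.6) gives $r_{l+1}\le6r_l^{1/12}$ and $\tau_{l+1}\le r_l^{1/12}$. Since $6\cdot8^{1/12}<8$, induction yields $r_l\le8\epsilon^{1/12^l}$, and then $\tau_k\le2\epsilon^{1/12^k}$.

For general $s$ and $d$, replace $\tau$ by $s-2$ identical coordinates and append $d-s-1$ zero coordinates. The edges are then $s$-sparse, and an $s$-sparse step that changes $\tau$ still fixes some $x_i$. The last assertion follows by taking $k=1$ and letting $N\to\infty$. □

## 3 Reversible predicted decrease

### 3.1 The main estimate

The set of *reversible steps* at $y\in C$ is

$$M(y)=\{z:\ y+z\in C,\ y-z\in C\}.$$

Throughout this section, $\kappa_d=112\,d\sqrt{\ln(d+2)}$.

**Theorem 3.1.** *For every polytope $C\subset\mathbb R^d$, every $y\in C$ and every $c\in\mathbb R^d$,*

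$$\max_{z\in M(y)\cap E(C)}\langle c,z\rangle\ \ge\ \frac1{\kappa_d}\max_{z\in M(y)}\langle c,z\rangle.\tag{3.1}$$

*Equivalently, $M(y)\subseteq\kappa_d\operatorname{conv}(M(y)\cap E(C))$.*

The center of a cube, with $c=\mathbf 1$, shows that $\kappa_d$ cannot be replaced by a number smaller than $d$. The proof rests on the following lemma, which says that edges nearly orthogonal to $c$ contribute little to a random parametric path.

**Lemma 3.2.** *Let $P\subset\mathbb R^d$ be a full-dimensional polytope, let $b,c\in\mathbb R^d$ with $c\ne0$, let $T>0$, and let $\xi$ be a centered Gaussian vector with covariance $\sigma^2I$. Almost surely, the points of $P$ that maximize $\langle b+\xi+tc,\cdot\rangle$ for some $t\in[-T,T]$ form a path in the graph of $P$. Let $\mathcal E$ be a set of edges whose vectors $w$ satisfy $|\langle c,w\rangle|\le\eta\|w\|$, and let $V$ be the sum of $|\langle c,w\rangle|$ over the edges of the path that belong to $\mathcal E$. Then*

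$$\mathbb EV\le\frac{2T\eta^2}{\sigma^2}\,\mathbb Eh_P(\xi).$$

*Proof.* Almost surely, the segment $b+\xi+[-T,T]c$ avoids the normal cones of dimension at most $d-2$ and the normal cones of the edges orthogonal to $c$. It then passes from one vertex cone to the next through the cone of an edge, which proves the first assertion.

Let $\rho_t$ be the density of $b+\xi+tc$. For an edge $f$ with vector $w_f$ and normal cone $N_f$, let $a_f(t)$ be the integral of $\rho_t$ over $N_f$ with respect to $(d-1)$-dimensional measure. The edge lies on the path exactly when $\xi\in N_f-b-[-T,T]c$. A change of variables gives

$$\mathbb P(f\text{ lies on the path})=\frac{|\langle c,w_f\rangle|}{\|w_f\|}\int_{-T}^Ta_f(t)\,dt.$$

Multiplying by $|\langle c,w_f\rangle|$ and summing over $\mathcal E$, we get

$$\mathbb EV\le\eta^2\int_{-T}^T\sum_f\|w_f\|a_f(t)\,dt,\tag{3.2}$$

where the sum has been extended to all edges of $P$.

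Fix $t$, and let $x_t$ be the almost surely unique maximizer. Since $\nabla\rho_t(\zeta)=-\sigma^{-2}(\zeta-b-tc)\rho_t(\zeta)$, we have

$$\sigma^{-2}\,\mathbb E\langle\xi,x_t\rangle=-\sum_v\int_{N_v}\langle\nabla\rho_t(\zeta),v\rangle\,d\zeta,$$

where $N_v$ is the normal cone of the vertex $v$. Apply the divergence theorem on each $N_v$. For an edge $f=[v,v']$, the outer unit normal of $N_v$ on $N_f$ is $(v'-v)/\|w_f\|$, and that of $N_{v'}$ is its opposite. The two contributions of $N_f$ add up to $\|w_f\|a_f(t)$. Therefore

$$\sum_f\|w_f\|a_f(t)=\sigma^{-2}\,\mathbb E\langle\xi,x_t\rangle\le\sigma^{-2}\,\mathbb Eh_P(\xi).$$

Substituting in (3.2) proves the lemma. □

When $y$ is near the boundary, $C$ is too wide compared with $M(y)$ for this lemma to be useful. We therefore apply it to a cap of $C$, and show that the path makes enough progress without using the edges created by the cut.

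*Proof of Theorem 3.1.* Reversible steps stay in the smallest face containing $y$, and the edges of that face are edges of $C$. Since $\kappa_d$ increases with $d$, we may assume that $C$ is full-dimensional and that $y=0$ is an interior point. Write $M=M(0)$. There is nothing to prove if $h_M(c)=0$, so we normalize $h_M(c)=1$.

**Step 1: a cap of small width.** The statement is invariant under linear changes of variables. We may thus assume that the ellipsoid of minimal volume containing the polar $C^\circ=\{\zeta:h_C(\zeta)\le1\}$ is a unit ball, with center $b$. Since $0\in C^\circ$, all points of $C^\circ$ have norm at most $2$. Hence

$$\|z\|\le\tfrac12\quad\Longrightarrow\quad z\in M.\tag{3.3}$$

By John's theorem [11], there are $n\le d(d+3)/2$ unit vectors $q_i$ with $b+q_i\in C^\circ$, and weights $\lambda_i>0$, such that

$$\sum_i\lambda_iq_i=0,\qquad\sum_i\lambda_iq_iq_i^T=I,\qquad\sum_i\lambda_i=d.$$

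In particular $b\in C^\circ$. Define

$$P=\{x\in C:\langle b,x\rangle\ge-1\}.$$

Then $M\subseteq P$, and every $x\in P$ satisfies $|\langle b,x\rangle|\le1$ and $\langle q_i,x\rangle\le2$.

For $\xi\in\mathbb R^d$, let $m(\xi)=\max_i|\langle q_i,\xi\rangle|$. In the representation

$$\pm\xi=\sum_i\lambda_i\big(m(\xi)\pm\langle q_i,\xi\rangle\big)q_i,$$

the coefficients are nonnegative and sum to $d\,m(\xi)$. Thus

$$R(\xi)\equiv\max_{x\in P}|\langle\xi,x\rangle|\le2d\,m(\xi).$$

Now let $\xi$ be Gaussian as in Lemma 3.2, with $\sigma=1/(16d\sqrt{\ln(d+2)})$. The standard bound for a maximum of Gaussian variables gives $\mathbb Em(\xi)\le\sigma\sqrt{2\ln(2n)}\le2\sigma\sqrt{\ln(d+2)}$. Together with Markov's inequality, this yields

$$\mathbb Eh_P(\xi)\le\mathbb ER(\xi)\le\tfrac14,\qquad\mathbb P\big(R(\xi)\le\tfrac12\big)\ge\tfrac12.\tag{3.4}$$

**Step 2: progress along edges of $C$.** Let $\mathcal E$ consist of the edges of $P$ that are not contained in $\Pi=\{x:\langle b,x\rangle=-1\}$. Each of them is part of an edge of $C$. Take $T=7/2$, suppose that $R(\xi)\le\frac12$, and consider the path of Lemma 3.2.

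Choose $\bar z\in M$ with $\langle c,\bar z\rangle=1$. Comparing the maximizer $x$ at $t=T$ with $\bar z$ gives

$$\tfrac32+T\langle c,x\rangle\ge T-\tfrac32,$$

that is, $\langle c,x\rangle\ge\frac17$. In the same way, comparison with $-\bar z$ shows that the maximizer at $t=-T$ has $\langle c,x\rangle\le-\frac17$.

If a point $x$ of the path lies in $\Pi$, then comparison with $0\in P$ gives, for some $|t|\le T$,

$$0\le\langle b+\xi+tc,x\rangle\le-\tfrac12+T|\langle c,x\rangle|,$$

so $|\langle c,x\rangle|\ge\frac17$. The path therefore crosses the slab $|\langle c,x\rangle|<\frac17$, and does so along edges of $\mathcal E$. Hence $V\ge\frac27$ on this event, and (3.4) gives $\mathbb EV\ge\frac17$.

**Step 3: conclusion.** Let $\eta$ be the maximum of $\langle c,w\rangle/\|w\|$ over the edge vectors of $C$, with both orientations. Lemma 3.2 and (3.4) give

$$\frac17\le\frac{7\eta^2}{4\sigma^2},$$

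so $\eta\ge2\sigma/7$. For a maximizing $w$, the vector $z=w/(2\|w\|)$ belongs to $M\cap E(C)$ by (3.3), and $\langle c,z\rangle\ge\sigma/7=1/\kappa_d$. This proves (3.1). The inclusion is the same statement, expressed through support functions. □

Define the *depth* of $y\in C$ as the largest $\delta\in[0,1]$ such that $y+\delta(y-x)\in C$ for all $x\in C$. It is positive on the relative interior, and it is classical that the centroid has depth at least $1/d$.

**Corollary 3.3.** *Let $y\in C$ have depth $\delta>0$.*

*(a) If all $g_i$ vanish and $\mathcal B$ is admissible, then $\max_{B\in\mathcal B}S_B(y)\ge\delta S(y)/\kappa_d$.*

*(b) For $p\in C$ and $0<\epsilon<1$, the point $(1-\epsilon)p+\epsilon y$ can be reached from $y$, within $C$, by at most $d\lceil2\kappa_d\ln\frac2{\delta\epsilon}\rceil$ steps parallel to edges of $C$.*

*Proof.* Part (a) follows from $\delta(C-y)\subseteq M(y)$, Theorem 3.1 and Lemma 2.2.

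For (b), let $y_t=y+t(p-y)$ with $0\le t<1$. Then $\min\{t+\delta,1-t\}(p-y)\in M(y_t)$. By Theorem 3.1 and Carathéodory's theorem, this vector divided by $\kappa_d$ is a convex combination of $0$ and at most $d$ elements of $M(y_t)\cap E(C)$. Its partial sums lie in $M(y_t)$. Thus $d$ feasible steps increase $t$ by $\min\{t+\delta,1-t\}/\kappa_d$, or by any smaller amount.

A full round multiplies $(t+\delta)/(1-t)$ by at least $1+1/\kappa_d$. This ratio starts at $\delta$ and is at most $2/\epsilon$ when $t=1-\epsilon$, which gives the bound. □

### 3.2 A working set method with a barrier

From now on all $g_i$ vanish and $\mathcal B$ is any admissible family. Let $\Psi$ be a $\nu$-self-concordant barrier for $C$, with derivatives taken within the affine hull of $C$. For the logarithmic barrier, $\nu$ is the number of inequalities. The universal barrier has $\nu\le d$ for every $C$ [13].

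Write $|z|_y=\langle\nabla^2\Psi(y)z,z\rangle^{1/2}$, and let $|\cdot|_y^*$ be the dual norm. We use $\nu\ge1$ and the following standard facts [17, Sections 4.1–4.2], for $y$ in the relative interior of $C$.

- **(B1)** If $|z|_y\le1$, then $z\in M(y)$. If $|z|_y\le\frac12$, then $\Psi(y+z)\le\Psi(y)+\langle\nabla\Psi(y),z\rangle+|z|_y^2$.
- **(B2)** For $x\in C$ and $r=|x-y|_y$, we have $\Psi(x)\ge\Psi(y)+\langle\nabla\Psi(y),x-y\rangle+r-\ln(1+r)$.
- **(B3)** For $x\in C$, we have $\langle\nabla\Psi(y),x-y\rangle\le\nu$. If this inner product is nonnegative, then $|x-y|_y\le\nu+2\sqrt\nu\le3\nu$.
- **(B4)** If $\mu>0$ and $|c+\mu\nabla\Psi(y)|_y^*\le\mu/2$, then $\max_{x\in C}\langle c,y-x\rangle\le(\nu+\sqrt\nu+\frac12)\mu\le3\nu\mu$.

Define

$$\Phi_\mu=F+\mu\Psi,\qquad\theta(\mu)=\frac{\mu^2}{16\kappa_d^2\,(LD^2+9\nu^2\mu)}.$$

> **Barrier working set method**
>
> **Initialization.** Choose $y=y^0$ in the relative interior of $C$ and an accuracy $\epsilon>0$. Set $W=S(y^0)+LD^2$ and $\mu=W/\nu$.
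>
> **General step.**
>
> (i) Let $y^+$ minimize $\Phi_\mu$ among the points $x\in C$ for which $x-y$ is supported in a member of $\mathcal B$.
>
> (ii) If $\Phi_\mu(y^+)\le\Phi_\mu(y)-\theta(\mu)$, replace $y$ by $y^+$.
>
> (iii) Otherwise, stop if $3\nu\mu\le\epsilon$, and replace $\mu$ by $\mu/2$ if not.

### 3.3 Convergence analysis

The first lemma shows that a point which no working set improves appreciably is nearly optimal. The second controls the initial value of the barrier.

**Lemma 3.4.** *If the test in (ii) fails, then $S(y)\le3\nu\mu$ and $\Phi_{\mu/2}(y)-\min\Phi_{\mu/2}\le2\nu\mu$.*

*Proof.* Suppose that $|\nabla\Phi_\mu(y)|_y^*>\mu/2$. By (B1), Theorem 3.1 and Lemma 2.2, some $z\in M(y)$ supported in a member of $\mathcal B$ satisfies $\langle\nabla\Phi_\mu(y),z\rangle\le-\mu/(2\kappa_d)$. We have $\|z\|\le D$, and (B3), applied to one of the points $y\pm z$, gives $|z|_y\le3\nu$.

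Put $A=LD^2+9\nu^2\mu$ and $t=\mu/(4\kappa_dA)$. Then $|tz|_y\le\frac12$, so the descent lemma and (B1) give

$$\Phi_\mu(y+tz)\le\Phi_\mu(y)-\frac{t\mu}{2\kappa_d}+At^2=\Phi_\mu(y)-\theta(\mu).$$

The test would then succeed. Hence $|\nabla\Phi_\mu(y)|_y^*\le\mu/2$, and (B4) with $c=\nabla F(y)$ gives $S(y)\le3\nu\mu$.

By the convexity of $F$ and (B2),

$$\Phi_\mu(y)-\min\Phi_\mu\le\mu\max_{r\ge0}\{\ln(1+r)-r/2\}\le\mu.$$

Since $\Phi_{\mu/2}=\frac12(\Phi_\mu+F)$, the suboptimality of $y$ for $\Phi_{\mu/2}$ is at most $\frac12(\mu+3\nu\mu)\le2\nu\mu$. □

**Lemma 3.5.** *If $y^0$ has depth $\delta>0$, then $\Psi(y^0)-\min\Psi\le\nu\ln(1+1/\delta)$.*

*Proof.* Let $x$ minimize $\Psi$, and put $x'=y^0+\delta(y^0-x)\in C$. By (B3), the derivative of $t\mapsto\Psi(x+t(x'-x))$ is at most $\nu/(1-t)$. Integrate from $0$ to $1/(1+\delta)$, where the segment reaches $y^0$. □

**Theorem 3.6.** *Let $\mathcal B$ be admissible for $C$, let $y^0$ have depth $\delta>0$, and let $0<\epsilon\le W$. The barrier working set method stops at a point with $H(y)-H^*\le S(y)\le\epsilon$ after*

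$$O\left(d^2\ln(d+2)\left[\frac{\nu^2LD^2}\epsilon+\nu^3\ln\frac{2W}{\delta\epsilon}\right]\right)$$

*iterations. The implied constant is absolute.*

*Proof.* Call the iterations with a common value of $\mu$ a phase. Each phase contains one failed test. If it starts with suboptimality $\beta\nu\mu$ for $\Phi_\mu$, then its number of successful tests is at most

$$\frac{\beta\nu\mu}{\theta(\mu)}=16\beta\kappa_d^2\left(\frac{\nu LD^2}\mu+9\nu^3\right).\tag{3.5}$$

In the first phase, Lemma 3.5 gives $\beta\le1+\ln(1+1/\delta)$, and $LD^2/\mu\le\nu$. This phase thus has $O(\kappa_d^2\nu^3\ln(2/\delta))$ iterations. In all later phases, $\beta\le4$ by Lemma 3.4.

Every value of $\mu$ that is used exceeds $\epsilon/(6\nu)$. There are therefore at most $1+\log_2(6W/\epsilon)$ phases, and the sum of $1/\mu$ over them is at most $12\nu/\epsilon$. Summing (3.5) gives the stated bound. The accuracy at termination follows from Lemma 3.4. □

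**Remark 3.7 (Scope of the bound).** With the universal barrier, the bound is polynomial in $d$ and involves neither the number of facets nor the family $\mathcal B$. It counts working set iterations, not arithmetic operations, and the universal barrier is hard to evaluate in general. Theorem 3.6 is consistent with Theorem 2.9: the bound depends logarithmically on the initial depth, and the method need not decrease $F$ at every step.

## 4 Conclusion

For working sets of size at most two, the absence of stalling on a polytope implies a predicted decrease guarantee that depends only on the dimension, and we have found the exact constant. For every size from three to $d-1$ this implication fails. It holds for all admissible families once the comparison is restricted to reversible steps. Three questions remain.

- The best constant in Theorem 3.1 lies between $d$ and $O(d\sqrt{\log d})$. We do not know whether the logarithm is needed.
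- Formula (1.1) concerns the family of all sets of a given size. It would be interesting to characterize the other families for which admissibility implies a uniform approximation factor.
- The polytope of Theorem 2.9 has $O(N^3)$ vertices and an approximation factor that is exponentially small in $N$, but our argument forces only $\Omega(\log N)$ descent steps. The true worst case for greedy working set descent without a barrier is open.
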